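\documentclass[11pt, draftcls, onecolumn]{IEEEtran}

\usepackage{cite,bbm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\def \E{\operatorname{E}}

\begin{document}
\title{A Short Proof of the Unified Coding Theorem for Acyclic Discrete Memoryless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the unified coding theorem of Lee and Chung for acyclic discrete memoryless networks with finite alphabets. The rate conditions are unchanged, and arbitrary superposition, shared indices, and nonunique decoding are all allowed. Following Yassaee, Aref, and Gohari, we let each node draw its indices at random, with likelihood ratios as weights. One weight serves for both decoding and compression, and the analysis needs only a marginalization identity, Jensen's inequality, and the law of large numbers. No covering, packing, or Markov lemma is used. The same computation gives a one-shot version of the theorem.

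Our statement makes explicit a nondegeneracy condition on which the original proof relies tacitly. It holds automatically when every codebook that a node uses for compression has an index chosen by that node. An example shows that the theorem is false without it.
\end{abstract}

\section{Introduction}

Achievability proofs in network information theory are built from a small stock of techniques, such as superposition, binning, and joint typicality coding \cite{ElGamalKim}, but they are usually assembled anew for each network. Lee and Chung \cite{LeeChung}, \cite{LeeChungJournal} carried out this assembly once for an arbitrary acyclic discrete memoryless network (ADMN).\footnote{Our comments on their statement and proof refer to the arXiv text \cite{LeeChung}. We have not compared it with the journal article \cite{LeeChungJournal}.} Their theorem contains the Gelfand--Pinsker, Marton, Han--Kobayashi, and Berger--Tung bounds, as well as hybrid coding \cite{MineroLimKim} and noisy network coding \cite{NNC}. It has led to new relaying bounds \cite{LeeChungNNC}, and it supplies the inner bounds in an automated theorem prover \cite{LiPSITIP}.

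The proof in \cite{LeeChung}, however, is long. It follows four error events at each node with three nested typicality parameters per node, and three of these events need an appendix each.
\begin{itemize}
\item Decoding: A received sequence is correlated with codewords that were not selected, so the packing lemma does not apply. For each wrong index vector, the proof runs a second copy of the network in which the earlier nodes avoid its components.
\item Compression: The mutual covering lemma is extended to general superposition by a second-moment computation.
\item Joint typicality across nodes: A modified Markov lemma is invoked, and its hypotheses are verified for the selected codewords.
\end{itemize}

Several methods avoid such steps in less general settings. Yassaee, Aref, and Gohari \cite{YAG} used stochastic encoders and decoders and bounded the probability of success from below by Jensen's inequality. They treated a number of single-hop problems, one at a time. A related encoder was analyzed through soft covering in \cite{SongCuffPoor}. Liu and Li \cite{LiuLi} built on the Poisson matching lemma \cite{LiAnantharam} to obtain a one-shot theorem for all acyclic networks. They note that its asymptotic form is not as strong as the theorem of Lee and Chung, and they expected a one-shot analogue of the latter to be significantly more complicated. We know of no earlier proof at the generality of \cite{LeeChung} other than that of its authors. Table~\ref{table:comparison} compares these approaches.

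\begin{table}[h]
\caption{Scope and tools of related achievability proofs}
\label{table:comparison}
\begin{center}
\begin{tabular}{|l||c|c|c|c|}
\hline
 & \cite{LeeChung} & \cite{YAG} & \cite{LiuLi} & This paper \\ \hline\hline
Arbitrary acyclic network & \checkmark & & \checkmark & \checkmark \\ \hline
General rate conditions (\ref{eqn:dec}) and (\ref{eqn:com}) & \checkmark & & & \checkmark \\ \hline
One-shot bound & & \checkmark & \checkmark & \checkmark \\ \hline\hline
Second copy of the network for wrong indices & \checkmark & & & \\ \hline
Second-moment covering argument & \checkmark & & & \\ \hline
Markov lemma & \checkmark & & & \\ \hline
Poisson matching and refinement lemmas & & & \checkmark & \\ \hline
Stochastic coders with Jensen's inequality & & \checkmark & & \checkmark \\ \hline
\end{tabular}
\end{center}
\end{table}

In this paper, we replace the whole error analysis by one first-moment computation. The codebooks are those of \cite{LeeChung}. The stochastic coders, and the use of Jensen's inequality on a product of their normalizing sums, are due to \cite{YAG}. We add two observations. First, a single weight can be used for both decoding and compression, and averaging it over the codewords that a competitor does not share with the selected tuple just marginalizes it (Lemma~\ref{lemma:average}). Both families of rate conditions come from this identity. Second, along one error-free run of the whole network, the channel probabilities and the compression weights multiply to the desired joint distribution exactly (Lemma~\ref{lemma:run}). Multiple hops therefore need no separate argument.

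We also make one correction. Read literally, \cite[Theorem 1]{LeeChung} lets a node convey information through a codebook in which it has no index to choose, and in that case the statement can fail. Condition (\ref{eqn:empty}) below excludes this. It removes only parameters for which the compression step of \cite{LeeChung} itself breaks down.

Section~\ref{sec:framework} recalls the network model. Section~\ref{sec:main} states and proves the theorem and records its one-shot form, and Section~\ref{sec:conclusion} concludes. The Appendix explains the correction and is not used in the proof.

\subsection{Notation}
We keep the conventions of \cite{LeeChung}. Thus $[i:j]=\{i,\ldots,j\}$, and $S[j]=\{i\in S: i<j\}$ for a set $S$ of integers. A set used as a subscript gives a subvector, $u_S=(u_j:j\in S)$, or a union, $\Gamma_S=\bigcup_{j\in S}\Gamma_j$. The superscript $k$ abbreviates the subscript $[1:k]$. Alphabets are finite, logarithms are binary, and empty products equal one. A sequence is $\epsilon$-typical for a pmf $p$ if the relative frequency of each symbol $a$ is within $\epsilon p(a)$ of $p(a)$.

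\section{Unified Framework} \label{sec:framework}

\subsection{Network model}
An $N$-node ADMN is specified by alphabets $\mathcal{X}_k$, $\mathcal{Y}_k$ and conditional pmfs $p(y_k|y^{k-1},x^{k-1})$, $k\in[1:N]$. With blocklength $n$, the nodes act in increasing order. Node $k$ observes $Y_k^n$, drawn from $\prod_{t=1}^n p(y_{k,t}|y_t^{k-1},x_t^{k-1})$, and outputs a function $X_k^n$ of $Y_k^n$.

Given a target pmf $p^*(x^N,y^N)$, let $\mathcal{T}_\epsilon^{(n)}$ be its set of $\epsilon$-typical sequences. We call $p^*$ \emph{achievable} if one sequence of node processing functions satisfies
\[
\lim_{n\to\infty}P\big((X_{[1:N]}^n,Y_{[1:N]}^n)\in\mathcal{T}_\epsilon^{(n)}\big)=1 \quad\text{for every }\epsilon>0.
\]

\subsection{Randomized node operations}
In a \emph{randomized scheme}, the nodes share a finite-valued random variable $C$ drawn beforehand, and node $k$ draws $X_k^n$ from a pmf that depends on $(C,Y_k^n)$. The following standard fact allows us to use such schemes.

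\begin{proposition} \label{prop:derandomize}
Let $G$ be a set of values of $(X_{[1:N]}^n,Y_{[1:N]}^n)$. For every randomized scheme, there are deterministic node processing functions under which $G$ is at least as probable.
\end{proposition}
\begin{IEEEproof}
Given $C$, let each node draw in advance, independently, its response to every possible observation. This leaves the joint law of the inputs and outputs unchanged. The probability of $G$ is then an average over deterministic response tables, and we keep the best tables.
\end{IEEEproof}

\section{Unified Coding Theorem} \label{sec:main}
The scheme has $\nu$ codebooks and $\mu$ indices. Codebook $j$ is addressed by the indices in $\Gamma_j$ and is superposed on the codebooks in $A_j$. Node $k$ decodes the codebooks in $D_k$ uniquely and those in $B_k$ nonuniquely, and it compresses with those in $W_k$. Formally, a parameter set $\omega$ consists of the following:
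\begin{enumerate}
\item alphabets $\mathcal{U}_1,\ldots,\mathcal{U}_\nu$ and rates $r_1,\ldots,r_\mu\geq 0$;
\item sets $\Gamma_j\subseteq[1:\mu]$ and $A_j\subseteq[1:\nu]$ for $j\in[1:\nu]$, and sets $W_k\subseteq[1:\nu]\setminus W^{k-1}$, $D_k\subseteq W^{k-1}$, and $B_k\subseteq W^{k-1}\setminus D_k$ for $k\in[1:N]$, such that, with
\[
\bar D_k\triangleq\Gamma_{D_k},\qquad \bar B_k\triangleq\Gamma_{B_k}\setminus\bar D_k,\qquad \bar W_k\triangleq\Gamma_{W_k}\setminus\bar D_k,
\]
\begin{itemize}
\item[A-1] $\bar W_1,\ldots,\bar W_N$ are pairwise disjoint,
\item[A-2] $A_j\subseteq[1:j-1]$ and $\Gamma_{A_j}\subseteq\Gamma_j$,
\item[A-3] $A_{D_k}\subseteq D_k$, $A_{B_k}\subseteq D_k\cup B_k$, and $A_{W_k}\subseteq D_k\cup W_k$;
\end{itemize}
\item conditional pmfs $p(u_{W_k}|u_{D_k},y_k)$ and functions $x_k(u_{D_k},u_{W_k},y_k)$ for $k\in[1:N]$.
\end{enumerate}
These determine a pmf of $z=(u,x,y)=(u_{W^N},x^N,y^N)$, namely
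\begin{align}
p(z)=\prod_{k=1}^N p(y_k|y^{k-1},x^{k-1})\,p(u_{W_k}|u_{D_k},y_k)\,\mathbbm{1}_{x_k=x_k(u_{D_k},u_{W_k},y_k)}. \label{eqn:joint}
\end{align}
All marginals, conditionals, and information quantities below are computed from (\ref{eqn:joint}). A conditional pmf given an event of probability zero is chosen arbitrarily. Let $\Omega(p^*)$ be the set of all $\omega$ for which the $(x,y)$-marginal of (\ref{eqn:joint}) is $p^*$.

To sets of indices $\bar S_k\subseteq\bar D_k\cup\bar B_k$ and $\bar T_k\subseteq\bar W_k$ we attach the sets of codebooks
\begin{align*}
S_k&\triangleq\{j\in D_k\cup B_k:\Gamma_j\cap\bar S_k\neq\emptyset\},\qquad S_k^c\triangleq(D_k\cup B_k)\setminus S_k,\\
T_k&\triangleq\{j\in W_k:\Gamma_j\subseteq\bar D_k\cup\bar T_k\}.
\end{align*}

\begin{theorem}[Lee and Chung \cite{LeeChung}] \label{thm:main}
Let $\omega\in\Omega(p^*)$. Suppose that, at every node $k\in[1:N]$,
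\begin{align}
\sum_{i\in\bar S_k}r_i&<\sum_{j\in S_k}I(U_j;U_{S_k[j]\cup S_k^c},Y_k|U_{A_j}) &&\text{whenever }\bar S_k\cap\bar D_k\neq\emptyset, \label{eqn:dec}\\
\sum_{i\in\bar T_k}r_i&>\sum_{j\in T_k}I(U_j;U_{T_k[j]\cup D_k},Y_k|U_{A_j}) &&\text{whenever }\bar T_k\neq\emptyset, \label{eqn:com}\\
0&=\sum_{j\in T_k}I(U_j;U_{T_k[j]\cup D_k},Y_k|U_{A_j}) &&\text{for }\bar T_k=\emptyset, \label{eqn:empty}
\end{align}
where $\bar S_k$ ranges over the subsets of $\bar D_k\cup\bar B_k$ and $\bar T_k$ over the subsets of $\bar W_k$. Then $p^*$ is achievable.
\end{theorem}

\begin{remark}
Conditions (\ref{eqn:dec}) and (\ref{eqn:com}) are exactly those of \cite[Theorem 1]{LeeChung}. Condition (\ref{eqn:empty}) is not stated there. It is void if $\Gamma_j\cap\bar W_k\neq\emptyset$ for all $j\in W_k$, because its sum is then empty. This is so whenever $\Gamma_j=\{j\}\cup A_j$ for all $j$, as in \cite[Corollary 1]{LeeChung}, and also for the parameters used in \cite{LeeChung} for noisy network coding. The Appendix shows that (\ref{eqn:empty}) cannot be dropped.
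\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}
Codebooks outside $W^N$ and indices outside $\Gamma_{W^N}$ play no role, so we delete them and renumber the rest in order. Since $D_k\subseteq W^{k-1}$, induction on $k$ gives $\Gamma_{W^k}=\bar W^k$. Hence $[1:\nu]$ is the disjoint union of the $W_k$, and by A-1, $[1:\mu]$ is the disjoint union of the $\bar W_k$.

We first consider a single use of the network, with index $i$ ranging over $[1:M_i]$ for an arbitrary positive integer $M_i$. Write $M_\Lambda=\prod_{i\in\Lambda}M_i$ and $M=M_{[1:\mu]}$.

\subsubsection{Codebook generation}
For $j=1,\ldots,\nu$ in turn, and for each value of $l_{\Gamma_j}$, draw a codeword $C_j(l_{\Gamma_j})$ from $p(u_j|u_{A_j})$, where $u_{A_j}$ is the tuple of its \emph{parents} $C_{j'}(l_{\Gamma_{j'}})$, $j'\in A_j$. These draws are conditionally independent given the earlier codebooks. Let $C$ be the collection of all codewords, and write $C_J(l)=(C_j(l_{\Gamma_j}):j\in J)$ and $C(l)=C_{[1:\nu]}(l)$.

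Call $J\subseteq[1:\nu]$ \emph{closed} if $A_J\subseteq J$. By A-3, the sets $D_k$, $D_k\cup B_k$, and $D_k\cup W_k$ are closed. By A-2, if $J$ is closed, then so is $\{j\in J:\Gamma_j\subseteq\Lambda\}$ for any $\Lambda$. In particular, $S_k^c$ and $D_k\cup T_k$ are closed. For closed $J$, define
\begin{align*}
q(u_J)\triangleq\prod_{j\in J}p(u_j|u_{A_j}),\qquad w(u_J,y_k)\triangleq\frac{p(u_J,y_k)}{q(u_J)},
\end{align*}
with $0/0=0$. Since $p(u_J)>0$ implies $q(u_J)>0$, the \emph{weight} $w$ is finite, and $q(u_J)w(u_J,y_k)=p(u_J,y_k)$ always holds. The next lemma is all that we need to know about the codebooks.

\begin{lemma} \label{lemma:average}
Let $m$ and $l$ be index vectors, let $J$ be closed, and let $K=\{j\in J:l_{\Gamma_j}=m_{\Gamma_j}\}$. Then $P(C(m)=u)=q(u)$, and if $q(u)>0$, then for every fixed $y_k$,
\[
\E\big[w(C_J(l),y_k)\,\big|\,C(m)=u\big]=w(u_K,y_k).
\]
\end{lemma}
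\begin{IEEEproof}
If a set of codewords contains the parents of all its members, its joint pmf is the product of the pmfs from which its members were drawn. (Sum out the other codewords in decreasing order of $j$.) This applies to $C(m)$, which proves the first claim. It also applies to $C(m)$ together with the further codewords $C_{J\setminus K}(l)$. Hence, given $C(m)=u$, the tuple $C_J(l)$ equals $v_J$ with probability
\[
\mathbbm{1}_{v_K=u_K}\prod_{j\in J\setminus K}p(v_j|v_{A_j})=\mathbbm{1}_{v_K=u_K}\frac{q(v_J)}{q(u_K)},
\]
where we used that $K$ is closed. The expectation is therefore $\sum_{v_J:v_K=u_K}p(v_J,y_k)/q(u_K)=w(u_K,y_k)$.
\end{IEEEproof}

\subsubsection{Operation at node $k$}
Having observed $y_k$, node $k$ takes three steps.
\begin{itemize}
\item Decoding: Draw $l_{\bar D_k\cup\bar B_k}$ with probability proportional to $w(C_{D_k\cup B_k}(l),y_k)$, and keep only $l_{\bar D_k}$.
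\item Compression: With $l_{\bar D_k}$ fixed, draw $l_{\bar W_k}$ with probability proportional to $w(C_{D_k\cup W_k}(l),y_k)$.
\item Mapping: Output $x_k(C_{D_k}(l),C_{W_k}(l),y_k)$.
\end{itemize}
If all weights in a draw are zero, the draw is uniform. Let $L$ be the index vector formed by the $N$ compression steps. Let $\tilde X$ and $\tilde Y$ be the outputs and observations of the nodes, and put $\tilde Z=(C(L),\tilde X,\tilde Y)$.

\subsubsection{Error analysis}
We compare the law of $\tilde Z$ with (\ref{eqn:joint}) point by point. Let $p(z)>0$. For disjoint sets $R$ and $K$ such that $K$ and $R\cup K$ are closed, put
\begin{align}
\rho_k(R|K)\triangleq\frac{w(u_{R\cup K},y_k)}{w(u_K,y_k)}=\frac{p(u_R|u_K,y_k)}{\prod_{j\in R}p(u_j|u_{A_j})}. \label{eqn:rho}
\end{align}
This is a positive function of $z$, and so are
\begin{align}
a_k(z)\triangleq 1+\sum_{\substack{\bar S_k\subseteq\bar D_k\cup\bar B_k\\ \bar S_k\cap\bar D_k\neq\emptyset}}\frac{M_{\bar S_k}}{\rho_k(S_k|S_k^c)},\qquad
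b_k(z)\triangleq\sum_{\bar T_k\subseteq\bar W_k}\frac{\rho_k(T_k|D_k)}{M_{\bar T_k}}. \label{eqn:ab}
\end{align}

\begin{lemma} \label{lemma:run}
If $p(z)>0$, then $P(\tilde Z=z)\geq p(z)\big/\prod_{k=1}^N a_k(z)b_k(z)$.
\end{lemma}
\begin{IEEEproof}
Fix $z=(u,x,y)$ and an index vector $m$. Let $\mathcal{E}_m$ be the event that $C(m)=u$ and that every node $k$ observes $y_k$, decodes $m_{\bar D_k}$, and selects $m_{\bar W_k}$. On this event, node $k$ outputs $x_k$, because $p(z)>0$. The $M$ events $\mathcal{E}_m$ are thus disjoint subsets of $\{\tilde Z=z\}$.

Define two functions of the codebooks alone:
\begin{align*}
\alpha_k&\triangleq 1+\sum_{l_{\bar D_k\cup\bar B_k}:\ l_{\bar D_k}\neq m_{\bar D_k}}\frac{w(C_{D_k\cup B_k}(l),y_k)}{w(u_{D_k\cup B_k},y_k)},\\
\beta_k&\triangleq\frac{1}{M_{\bar W_k}}\sum_{l_{\bar D_k\cup\bar W_k}:\ l_{\bar D_k}=m_{\bar D_k}}\frac{w(C_{D_k\cup W_k}(l),y_k)}{w(u_{D_k},y_k)}.
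\end{align*}
Condition on codebooks with $C(m)=u$, so that $\alpha_k,\beta_k>0$. Given that all preceding steps agree with $\mathcal{E}_m$, node $k$
\begin{itemize}
\item observes $y_k$ with probability $p(y_k|y^{k-1},x^{k-1})$;
\item decodes $m_{\bar D_k}$ with probability at least $1/\alpha_k$, since the candidates with $l_{\bar D_k}=m_{\bar D_k}$ have total weight at least $w(u_{D_k\cup B_k},y_k)$;
\item selects $m_{\bar W_k}$ with probability $\rho_k(W_k|D_k)/(M_{\bar W_k}\beta_k)$.
\end{itemize}
By (\ref{eqn:joint}) and (\ref{eqn:rho}), $\prod_k p(y_k|y^{k-1},x^{k-1})\rho_k(W_k|D_k)=p(z)/q(u)$. Multiplying over the nodes gives
\[
P(\mathcal{E}_m|C)\geq\mathbbm{1}_{C(m)=u}\,\frac{p(z)}{Mq(u)}\prod_{k=1}^N\frac{1}{\alpha_k\beta_k}.
\]
Now average over $C$, and write $\E_m$ for expectation given $C(m)=u$. This event has probability $q(u)$, and $\prod_i t_i^{-1}=\exp(-\sum_i\ln t_i)$ is convex for positive $t_i$. By Jensen's inequality,
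\begin{align}
P(\mathcal{E}_m)\geq\frac{p(z)}{M}\,\E_m\Big[\prod_{k=1}^N\frac{1}{\alpha_k\beta_k}\Big]\geq\frac{p(z)}{M}\prod_{k=1}^N\frac{1}{\E_m[\alpha_k]\,\E_m[\beta_k]}. \label{eqn:jensen}
\end{align}

In $\alpha_k$, group the terms by $\bar S_k=\{i\in\bar D_k\cup\bar B_k:l_i\neq m_i\}$, a set that meets $\bar D_k$. A group has at most $M_{\bar S_k}$ terms. By Lemma~\ref{lemma:average} with $K=S_k^c$, each has mean $1/\rho_k(S_k|S_k^c)$. Hence $\E_m[\alpha_k]\leq a_k(z)$.

In $\beta_k$, group the terms of the sum by $\bar T_k=\{i\in\bar W_k:l_i=m_i\}$. A group has at most $M_{\bar W_k}/M_{\bar T_k}$ terms. By Lemma~\ref{lemma:average} with $K=D_k\cup T_k$, each has mean $\rho_k(T_k|D_k)$. Hence $\E_m[\beta_k]\leq b_k(z)$.

Inserting these bounds in (\ref{eqn:jensen}) and summing over $m$ proves the lemma.
\end{IEEEproof}

Let $G$ be any set of pairs $(x,y)$, and let $Z=(U,X,Y)\sim p$. Summing Lemma~\ref{lemma:run} over the points $z$ with $(x,y)\in G$ yields
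\begin{align}
P\big((\tilde X,\tilde Y)\in G\big)\geq\E\left[\frac{\mathbbm{1}_{(X,Y)\in G}}{\prod_{k=1}^N a_k(Z)b_k(Z)}\right]. \label{eqn:oneshot}
\end{align}

\subsubsection{Passage to $n$ channel uses}
Regard $n$ uses of the network as one use of its $n$-fold product. Take the product pmfs, apply the functions $x_k$ symbol by symbol, and set $M_i=\lceil 2^{nr_i}\rceil$. The variable $Z$ in (\ref{eqn:oneshot}) now consists of $n$ i.i.d.\ letters, and each ratio (\ref{eqn:rho}) is a product over these letters. By the law of large numbers, $\frac1n\log\rho_k(R|K)$ converges in probability to the single-letter quantity
\begin{align}
\sum_{j\in R}H(U_j|U_{A_j})-H(U_R|U_K,Y_k)=\sum_{j\in R}I(U_j;U_{R[j]\cup K},Y_k|U_{A_j}). \label{eqn:mean}
\end{align}
The equality follows from the chain rule and $A_j\subseteq R[j]\cup K$.

For $(R,K)=(S_k,S_k^c)$, (\ref{eqn:mean}) is the right side of (\ref{eqn:dec}), so every term of the sum in $a_k$ tends to zero in probability. For $(R,K)=(T_k,D_k)$, it is the right side of (\ref{eqn:com}), so the same holds for every term of $b_k$ with $\bar T_k\neq\emptyset$. The term with $\bar T_k=\emptyset$ equals one. Indeed, (\ref{eqn:mean}) is the conditional relative entropy between the numerator and the denominator of the last fraction in (\ref{eqn:rho}), both of which are pmfs in $u_R$, and it vanishes by (\ref{eqn:empty}). The number of terms does not depend on $n$, so $\prod_k a_kb_k\to1$ in probability.

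Finally, take $G=\mathcal{T}_{\epsilon_n}^{(n)}$ with $\epsilon_n=n^{-1/3}$. The letters of $(X,Y)$ are i.i.d.\ with pmf $p^*$, and each relative frequency has variance at most $1/n$. Hence $P((X,Y)\in G)\to1$ by Chebyshev's inequality. The random variable under the expectation in (\ref{eqn:oneshot}) is thus nonnegative and tends to one in probability, which forces the left side to tend to one. By Proposition~\ref{prop:derandomize}, deterministic node processing functions do at least as well. For every $\epsilon>0$ we have $G\subseteq\mathcal{T}_\epsilon^{(n)}$ once $n$ is large, so $p^*$ is achievable. \hfill$\blacksquare$

\begin{remark}
The correlation between observations and unselected codewords is still present in this scheme, but we never have to describe it. The value $y_k$ is a fixed argument, and Lemma~\ref{lemma:average} conditions only on $C(m)=u$, never on $L=m$. The effect of the selections is carried by the denominators $\alpha_k$ and $\beta_k$, and (\ref{eqn:jensen}) holds however these depend on one another.
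\end{remark}

\subsection{One-shot bound}
Conditions (\ref{eqn:dec})--(\ref{eqn:empty}) entered only in the last step. Inequality (\ref{eqn:oneshot}) and Proposition~\ref{prop:derandomize} therefore give the following result without them.

\begin{corollary} \label{cor:oneshot}
Consider one use of an ADMN, any parameter set $\omega$, any positive integers $M_1,\ldots,M_\mu$, and any set $G$ of pairs $(x,y)$. There are deterministic node processing functions that satisfy (\ref{eqn:oneshot}), with $a_k$ and $b_k$ given by (\ref{eqn:ab}).
\end{corollary}

\begin{example}[Gelfand--Pinsker coding]
Let $N=2$ and $Y_1=(V,S)$, where the message $V$ is uniform on $[1:\mathsf{M}]$ and independent of the state $S$. Let the channel be $p(y_2|x_1,s)$. Use one codebook, with $W_1=D_2=\Gamma_1=\{1\}$ and $U_1=(V,U')$, where $U'$ is drawn from $p(u'|s)$. Node 1 outputs $x_1(u',s)$, and node 2 outputs the message component of its decoded codeword. With $M_1=\mathsf{M}\mathsf{J}$ for a positive integer $\mathsf{J}$, Corollary~\ref{cor:oneshot} gives a code whose probability of correct decoding is at least
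\[
\E\left[\Big(1+\frac{p(U'|S)}{\mathsf{J}\,p(U')}\Big)^{-1}\Big(1+\frac{\mathsf{M}\mathsf{J}\,p(U')}{p(U'|Y_2)}\Big)^{-1}\right].
\]
This is the bound of \cite[Theorem 2]{YAG}.
\end{example}

\section{Conclusion} \label{sec:conclusion}
We proved the unified coding theorem of Lee and Chung, with its nondegeneracy condition made explicit, by the method of stochastic coders. The decoding and compression conditions arise from the same identity, applied once to the indices at which a competitor differs from the selected tuple and once to those at which it agrees. Typicality appears only at the end, because achievability is defined in terms of it. Before that point the argument holds for a single use of the network, so the one-shot bound requires no further work.

\appendix[The condition for the empty index set]
We first show that (\ref{eqn:dec}) and (\ref{eqn:com}) alone do not imply achievability.

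\begin{example}
Let $N=3$, let $Y_1$ and $X_2$ be constant, and let $X_1$ and $X_3$ be binary. Let $Y_2=(X_1,V)$, where $V$ is an independent fair bit, and let $Y_3=X_1$. Choose $\mu=1$, $\nu=2$, and
\[
\Gamma_1=\Gamma_2=\{1\},\qquad W_1=D_2=\{1\},\qquad W_2=\{2\},\qquad D_3=\{1,2\},
\]
with all other sets empty. Then $\bar W_1=\{1\}$ and $\bar W_2=\bar W_3=\emptyset$, and A-1 to A-3 hold. Let $U_1=X_1$ be a fair bit, let $U_2=V$ and $X_3=U_2$, and let $p^*$ be the resulting pmf. Conditions (\ref{eqn:dec}) and (\ref{eqn:com}) reduce to
\[
r_1>I(U_1;Y_1)=0,\qquad r_1<I(U_1;Y_2)=1,\qquad r_1<I(U_1;Y_3)+I(U_2;U_1,Y_3)=1,
\]
which hold for $r_1=1/2$. Typicality for $p^*$ requires $X_3^n=V^n$. Under any code, however, $X_3^n$ is independent of $V^n$, so this event has probability $2^{-n}$. Thus $p^*$ is not achievable. Here the sum in (\ref{eqn:empty}) equals one at node 2.
\end{example}

The place where \cite{LeeChung} passes over this case is the identity $p_\emptyset=p_{\bar W_k}^2$ in its second-moment computation. That identity treats two candidates that differ in every index of $\bar W_k$ as conditionally independent, although they share the codewords of the codebooks in $T=\{j\in W_k:\Gamma_j\subseteq\bar D_k\}$.

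More generally, suppose that the sum in (\ref{eqn:empty}) equals $\Delta>0$ at some node $k$. The codewords of the codebooks in $T$ are fixed once node $k$ has decoded. Given its observation and its decoded codewords, their letters are drawn independently from $\prod_{j\in T}p(u_j|u_{A_j})$. By (\ref{eqn:mean}) and the usual bounds on the number and probability of typical sequences \cite[Ch.~2]{ElGamalKim}, they are jointly $\epsilon$-typical with that observation and those codewords with probability at most $2^{-n(\Delta-\delta(\epsilon))}$, where $\delta(\epsilon)\to0$ as $\epsilon\to0$. For small $\epsilon$, the compression step of \cite{LeeChung} then fails with probability tending to one, whatever the rates. Hence (\ref{eqn:empty}) excludes no parameter set for which the original argument is valid.

\end{document}
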